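# Monotonicity and stability in streaming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rules that divide all the subscription revenue of a streaming platform among artists. A rule is *population monotonic* if a new subscriber never lowers an artist's reward. It is *stable* if every finite game in which artists choose their content, and thereby attract subscribers, has a pure Nash equilibrium. We determine all rules with both properties among those that are anonymous, independent of null artists and invariant to replicating users. Neither additivity nor continuity is assumed. The solutions form a one-parameter family running from the Shapley rule to the Dutta–Ray rule. Each depends on who streamed whom, but not on how often. Only the Shapley rule is also artist monotonic. We also determine the additive, anonymous and null-artist independent indices with stable rewards, which yields a characterization of the pro-rata index.

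## 1. Introduction

Streaming platforms pay artists out of a pool of subscription fees, and the right way to divide this pool is disputed. The **pro-rata** rule divides it in proportion to total streams. The **user-centric** rule divides each fee in proportion to the streams of the user who paid it. The **Shapley** rule divides each fee equally among the artists that the user streamed. The **egalitarian** rule pays all artists the same. These rules are compared by Alaei et al. (2022), Bergantiños and Moreno-Ternero (2025a, 2025b) and Ghosh et al. (2025), among others.

Our starting point is Bergantiños and Moreno-Ternero (2026b), who characterize the pro-rata, Shapley and egalitarian indices by means of monotonicity. Their axioms apply to popularity indices, and their characterizations of the first two assume additivity. One reason to care about monotonicity is that artists react to what they are paid. We therefore impose it on rewards, drop additivity, and ask which monotonic rules admit an equilibrium when all artists react at once. Three axioms are central.

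*Population monotonicity*: no artist loses when a user subscribes. When fees are fully distributed, this says exactly that no group of artists can profit from fake accounts.

*Artist monotonicity*: when the streams of one artist rise, she does not lose and nobody else gains.

*Stability*: whenever each artist chooses among finitely many kinds of content, there is a pure Nash equilibrium.

Our main result (Theorem 1) concerns rules that are anonymous, independent of null artists and replication invariant. Such a rule is population monotonic and stable if and only if it is one of the **isoelastic rules** $Sh^p$, with $-\infty\le p\le1$. For finite $p$, any two artists inflict equal losses on each other, measured in the utility $x^p/p$ (or $\log x$ if $p=0$). The case $p=1$ is the Shapley rule. The case $p=0$ is the proportional value of Feldman (1999) and Ortmann (2000). The limit $p=-\infty$ is the solution of Dutta and Ray (1989).

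No isoelastic rule distinguishes one stream by a user from a thousand. Under the three basic axioms, a platform must therefore give up immunity to fake accounts, stability, or all sensitivity to stream counts. The pro-rata, user-centric and Shapley rules, in that order, each give up exactly one of these.

Adding artist monotonicity singles out the Shapley rule (Theorem 3). We also describe the additive, anonymous and null-artist independent indices with stable rewards (Theorem 2). Among them, pairwise homogeneity singles out pro-rata (Theorem 4).

The closest earlier results are due to Chen et al. (2010) and Gopalakrishnan et al. (2014). They show that budget-balanced sharing rules that guarantee pure equilibria are generalized weighted Shapley values. They assume that each resource (here, each fee) is divided separately, according to the set of agents using it. Ben-Porat and Tennenholtz (2018) obtain a Shapley-type characterization for recommendation systems that treat users independently. Theorem 1 allows rewards to depend on the whole streaming matrix. The irrelevance of stream counts is then a conclusion, and a continuum of non-additive rules appears. Its form recalls Pycia (2012), where stability in coalition formation forces a utility representation of the sharing rule. Equilibria under particular payment rules for creators are studied by Yu (2026) and Anagnostides et al. (2026).

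The formula for the isoelastic rules is classical. It is the potential of Hart and Mas-Colell (1989) for the solution of Kalai and Samet (1985), applied to agents with a common utility for money. It combines the balanced contributions of Myerson (1980) with the equal sacrifice principle of Young (1988). Our contribution is to show that these rules are population monotonic and, above all, that the axioms allow no others.

Section 2 presents the model and the axioms. Section 3 characterizes the two families, and Section 4 the Shapley rule and the pro-rata index. Section 5 concludes.

## 2. Streaming problems

We use the model of Bergantiños and Moreno-Ternero (2025a). A **streaming problem** $(N,M,t)$ has a set $N$ of $n$ artists and a set $M$ of $m$ users. Both are nonempty finite subsets of infinite populations. User $j$ streams artist $i$ a nonnegative integer number $t_{ij}$ of times, and no column of $t$ is zero. Each user pays $1$.

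User $j$ is a *fan* of $i$ if $t_{ij}>0$, and an *exclusive fan* if he streams nobody else. An artist without fans is *null*. The *audience* $c(S)$ of a set $S$ of artists is the number of users who stream some member of $S$. We write $S-i$ for $S\setminus\{i\}$.

An **index** $I$ assigns a nonzero vector in $\mathbb R^N_+$ to each problem. A **rule** is an index whose coordinates add up to $m$. The rule of an index $I$ is $R^I=mI/\sum_kI_k$. With $L^j$ the set of artists streamed by $j$, the pro-rata, user-centric, Shapley and egalitarian indices are

$$P_i=\sum_jt_{ij},\qquad U_i=\sum_j\frac{t_{ij}}{\sum_kt_{kj}},\qquad Sh_i=\sum_{j:\,i\in L^j}\frac1{|L^j|},\qquad E_i=\frac mn .$$

An index is **separable** if $I_i=\sum_jf(t_{ij})$, where $f(0)=0$ and $f$ is otherwise positive.

Fix a rule and a problem. For a set $S$ of non-null artists, let $r_i(S)$ be the reward of $i\in S$ in the subproblem that keeps only $S$ and their fans. An **encounter** is such a set $S$ with two marked members $i\neq k$. We write

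$$a_i=r_i(S-k),\qquad b_i=r_i(S),\qquad \Delta_i=a_i-b_i,$$

and let $J_i$ be the closed interval with endpoints $a_i$ and $b_i$. Thus $\Delta_i$ is the loss that $k$ inflicts on $i$. We define $a_k,b_k,\Delta_k,J_k$ symmetrically.

For finite $p\le1$, let $g(x)=x^p/p$, or $g(x)=\log x$ if $p=0$. We show below that there are unique numbers $r_i(S)>0$ and $\Phi(S)$, with $\Phi(\emptyset)=0$, such that

$$g(r_i(S))=\Phi(S)-\Phi(S-i),\qquad \sum_{i\in S}r_i(S)=c(S)\tag{1}$$

for all sets $S$ of non-null artists. The **isoelastic rule** $Sh^p$ pays zero to null artists and $r_i(S)$ to the others, with $S$ the set of all non-null artists. By (1), each of its encounters satisfies

$$g(a_i)-g(b_i)=g(a_k)-g(b_k).\tag{2}$$

Taking $\Phi(S)=\sum_j\sum_{h=1}^{|L^j\cap S|}1/h$ shows that $Sh^1=Sh$.

The isoelastic rule $Sh^{-\infty}$, or **Dutta–Ray rule**, minimizes $\sum_iy_i^2$ over the core

$$\Big\{y\in\mathbb R^N_+:\ \sum_{i\in N}y_i=m,\ \ \sum_{i\in S}y_i\le c(S)\text{ for all }S\subseteq N\Big\}.$$

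**Example 1.** There are three artists and two users, with the following streams and rewards.

| Artist | Row of $t$ | $R^P$ | $U$ | $Sh^1$ | $Sh^0$ | $Sh^{-\infty}$ |
|---|---|---|---|---|---|---|
| 1 | $(1,0)$ | 1/5 | 1/4 | 1/2 | 3/5 | 2/3 |
| 2 | $(3,2)$ | 1 | 13/12 | 1 | 4/5 | 2/3 |
| 3 | $(0,4)$ | 4/5 | 2/3 | 1/2 | 3/5 | 2/3 |

### 2.1 Monotonicity axioms

**Population monotonicity.** Adding a user to a problem lowers the reward of no artist.

Rewards add up to $m$, so this holds if and only if adding $q$ users never raises the joint reward of a set of artists by more than $q$. That is the *fraud-proofness* of Ghosh et al. (2025) when fees are fully distributed.

The second axiom comes from Bergantiños and Moreno-Ternero (2026b). We apply it to rewards.

**Artist monotonicity.** If the row of artist $i$ weakly increases, while $M$ and the other rows stay fixed, then the reward of $i$ does not fall and no other reward rises.

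### 2.2 Extra axioms

**Anonymity.** Renaming users changes nothing, and renaming artists permutes their values accordingly.

**Null artist independence.** A null artist gets zero, and deleting her does not affect the others.

**Replication invariance.** Replacing each user by $q$ copies multiplies all values by $q$.

A **content game** consists of finitely many artists, finitely many potential users, and a nonempty finite set of *options* for each artist. An option is a nonzero row of streams, describing how some content would be received. Each artist chooses an option, and users left with nothing to stream do not subscribe. Payoffs are the rewards in the resulting problem.

**Stability.** Every content game has a pure Nash equilibrium.

The last two axioms are standard for indices, and we use them only in Theorems 2 and 4.

**Additivity.** If the users are split into two groups, the index is the sum of the indices of the two groups.

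**Pairwise homogeneity.** If row $i$ is $\lambda$ times row $k$, then $I_i=\lambda I_k$.

## 3. Characterizations of families of rules

We first record how the four usual rules behave.

**Proposition 1.** *The four rules satisfy anonymity, replication invariance and artist monotonicity. For three further axioms, they perform as follows.*

| Axiom | Pro-rata | User-centric | Shapley | Egalitarian |
|---|---|---|---|---|
| Null artist independence | Yes | Yes | Yes | No |
| Population monotonicity | No | Yes | Yes | Yes |
| Stability | Yes | No | Yes | Yes |

**Proof.** Suppose a single user streams artist 1 once. Adding a user who streams artist 2 three times lowers the pro-rata reward of artist 1 from $1$ to $1/2$.

For a separable index, such as pro-rata, the quantity $(m/\sum_kI_k)\prod_kI_k$ equals $R_i^I$ times a positive factor that does not depend on the choice of $i$. A profile maximizing it is thus an equilibrium. For the Shapley rule, maximize $\Phi(N)$. For the egalitarian rule, maximize $m$.

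For the user-centric rule, let artist 1 have options $(2,1)$ and $(1,2)$, and artist 2 options $(1,0)$ and $(0,1)$. Rewards add up to $2$. Artist 2 gets $1/3$ if her fan streams artist 1 twice, and $1/2$ otherwise. This game has no pure equilibrium.

The remaining claims follow directly from the formulas. ∎

### 3.1 The isoelastic rules

**Theorem 1.** *A rule satisfies anonymity, null artist independence, replication invariance, population monotonicity and stability if and only if it is $Sh^p$ for some $p\in[-\infty,1]$.*

Steps 1 and 2 of the proof verify the axioms. For the converse, Steps 3 to 5 show how to link problems into games without equilibrium. Step 6 deduces that small mutual losses obey a power law or its degenerate limit. Steps 7 and 8 pass from small losses to arbitrary ones.

**Proof.**

**Step 1. The rules with finite $p$.** We allow users to carry nonnegative real weights, provided that each artist considered has a positive audience.

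Let $\psi$ be the inverse of $g$, extended by zero to $(-\infty,0]$ if $p>0$. It is continuous, convex, nondecreasing, and strictly increasing where positive. Its domain is unbounded below, and its limits at the two ends are $0$ and $\infty$. Hence the equations

$$\sum_{i\in S}\psi(\Phi(S)-\Phi(S-i))=c(S)$$

determine $\Phi$ recursively. Put $z_i(S)=\Phi(S)-\Phi(S-i)$ and $r_i(S)=\psi(z_i(S))$. We use the identity

$$z_l(S)-z_l(S-i)=z_i(S)-z_i(S-l)\tag{3}$$

and the following consequence of convexity and monotonicity:

$$v-u\le v'-u',\quad u'\le v',\quad v\le v'\quad\Longrightarrow\quad\psi(v)-\psi(u)\le\psi(v')-\psi(u').\tag{4}$$

For each of the next three claims, we take a smallest set $S$ at which it fails.

*(a) All $r_i(S)$ are positive, so (1) has a unique solution.* A failure requires $p>0$, $|S|\ge2$ and $z_i(S)\le0$. By (3), $z_l(S)<z_l(S-i)$ for each $l\ne i$. Since $r_i(S)=0$, summing gives $c(S)<c(S-i)$, which is impossible.

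*(b) We have $z_i(S)\le z_i(S-k)$, so no artist gains from the presence of another.* Otherwise (3) also gives $z_k(S)>z_k(S-i)$. For each $l\ne i,k$, take

$$(u,v,u',v')=\big(z_l(S),\,z_l(S-k),\,z_l(S-i),\,z_l(S-i-k)\big).$$

By (3), $v-u=z_k(S-l)-z_k(S)$ and $v'-u'=z_k(S-i-l)-z_k(S-i)$. Minimality of $S$ now gives all the hypotheses of (4). Summing over $l$,

$$c(S)-c(S-i)-c(S-k)+c(S-i-k)\ge[r_i(S)-r_i(S-k)]+[r_k(S)-r_k(S-i)]>0.$$

This contradicts the submodularity of $c$.

*(c) Raising a user's weight lowers no $z_i(S)$.* Mark the new values with hats, and suppose $\hat z_i(S)<z_i(S)$. For each $l\ne i$, take

$$(u,v,u',v')=\big(z_l(S),\,\hat z_l(S),\,z_l(S-i),\,\hat z_l(S-i)\big).$$

Minimality and (3) give $v-u<v'-u'$ and $u'\le v'$. Claim (b) gives $u\le u'$, and hence $v\le v'$. Summing (4) and adding $\hat r_i(S)-r_i(S)<0$, we get $(\hat c-c)(S)<(\hat c-c)(S-i)$. But $\hat c-c$ is nondecreasing.

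Now add a user. Let $S^0$ and $S$ be the non-null artists before and after, and let superscripts on $r$ denote his weight. For $i\in S^0$ and $0<\varepsilon<1$,

$$r_i^1(S)\ge r_i^\varepsilon(S)\ge r_i^\varepsilon(S^0)-\varepsilon\ge r_i^0(S^0)-\varepsilon.$$

The outer inequalities follow from (c). For the middle one, (b) shows that no member of $S^0$ gains when $S\setminus S^0$ joins, and that the latter set receives at most $\varepsilon$. Letting $\varepsilon\to0$ proves population monotonicity.

Anonymity and null artist independence are clear. Replication invariance holds because $g(qx)$ is an affine function of $g(x)$. In a content game, $\Phi(N-i)$ does not depend on the choice of $i$. So a deviation is profitable exactly when it raises $\Phi(N)$, which proves stability.

**Step 2. The Dutta–Ray rule.** Fix a problem and take an accumulation point of the array $(r_i(S))$ as $p\to-\infty$. For $p<0$, (2) and (b) give

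$$0\le1-(a_i/b_i)^p\le(b_k/b_i)^p.$$

If $b_i<b_k$ in the limit, then the right side tends to zero and $a_i/b_i\to1$. So every encounter of the limit array satisfies

$$\Delta_i\ge0,\qquad\text{and}\qquad b_i<b_k\ \Longrightarrow\ \Delta_i=0.\tag{5}$$

By the first property, $r=r(S)$ lies in the core of the subproblem $S$. Let $T=\{i\in S:r_i\le\lambda\}$, and delete the artists outside $T$ one at a time. By (5), the remaining outsiders stay above $\lambda$ and the members of $T$ keep their rewards. Thus $\sum_{i\in T}r_i=c(T)$. For every core allocation $y$, it follows that

$$\sum_ir_i(y_i-r_i)=\int_0^\infty\sum_{i:\,r_i>\lambda}(y_i-r_i)\,d\lambda\ge0.$$

So $r$ minimizes the sum of squares. Therefore $Sh^p\to Sh^{-\infty}$, and $Sh^{-\infty}$ satisfies (5). All five axioms pass to the limit. For stability, a finite game has a profile that is an equilibrium along some sequence $p\to-\infty$.

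Conversely, let $R$ satisfy the five axioms.

**Step 3. Markets.** By anonymity, $R$ depends only on the number $\mu(x)$ of users with each column $x$. Replication invariance extends it homogeneously to rational $\mu$, with $R(0)=0$. If $\mu\le\mu'$, then $R(\mu')-R(\mu)$ is nonnegative and has total $\|\mu'-\mu\|_1$. Comparing any $\mu$ and $\mu'$ with their minimum gives

$$\|R(\mu)-R(\mu')\|_1\le\|\mu-\mu'\|_1.$$

So $R$ extends continuously to *markets*, that is, problems with finitely many groups of users of real masses. The axioms continue to hold. In particular, the absence of an equilibrium is expressed by finitely many strict inequalities, which would survive rational approximation and rescaling.

Call a row *plain* if its entries are $0$ or $1$. We need four facts.

**(F1)** A set of artists jointly receives at least the mass of users who stream only its members, and at most its audience. For the lower bound, delete all other users. For the upper bound, take complements.

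**(F2)** If the artists split into two sets without common fans, each set is paid as if it were alone. Indeed, deleting the fans of the other set shows that everyone gets at least that amount, and the totals agree.

**(F3)** If at most a mass $\eta$ of the fans of $k$ stream other artists, then $|\Delta_i|,|\Delta_k|\le\eta$ in each encounter of $k$ with some $i$. For $\Delta_k$, use (F1). For $\Delta_i$, delete these shared fans. By (F2), $i$ then gets the same amount $\bar r$ with or without $k$. Restoring them puts both $a_i$ and $b_i$ in $[\bar r,\bar r+\eta]$.

**(F4)** Suppose a market consists of two plain rows, with audiences $x\le y$ and a mass $2\delta$ of common fans. Then the first gets at least $x-\delta$ and the second at most $y-\delta$, with equality if $x=y$. To see this, delete a mass $y-x$ of exclusive fans of the second and use anonymity.

**Step 4. There are no rings.** For compact intervals, write $X\Subset Y$ if $X$ lies in the interior of $Y$. Call $X$ *short* if $\min X>\frac34\max X$.

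A *relay from $X$ to $Y$* is a market with two disjoint nonempty sets of marked rows, called inputs and outputs. Marked rows may be present or absent, and the other rows are always present. We require two properties.

1. A present input always earns an amount in $X$.
2. In one of the two *extreme states* of the inputs (all present, or all absent), each present output earns at least $\max Y$. In the other, each present output earns at most $\min Y$. Both bounds hold whichever other outputs are present.

We call the outputs *high* in the first state and *low* in the second. For example, every encounter is a relay from $J_i$ to $J_k$, and also from $J_k$ to $J_i$. By (F2), several disjoint copies of a relay form a relay.

A *chain* is a sequence of relays $A_1,\dots,A_q$, with $A_s$ from $X_s$ to $Y_s$, in which $X_{s+1}\Subset Y_s$ and $A_s$ has as many outputs as $A_{s+1}$ has inputs. It is a *ring* if, in addition, $q\ge2$, $A_1$ has one input, $A_q$ has one output, $X_1\Subset Y_q$, and $X_1$ is short.

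Suppose a ring exists. Place its relays on disjoint sets of users, and make each unmarked row the only option of some artist. For $s<q$, pair the outputs of $A_s$ with the inputs of $A_{s+1}$, and make each pair the two options of an artist. By (F2), rewards are computed within each relay.

In an equilibrium, if the outputs of $A_s$ are high, then all inputs of $A_{s+1}$ are absent. If they are low, then all are present. The single input of $A_1$ is always in an extreme state. Hence the chain imposes one of two relations on every equilibrium, and which one depends only on the chain:

- (i) the output of $A_q$ is high if the input of $A_1$ is present, and low otherwise;
- (ii) it is low if that input is present, and high otherwise.

In case (i), make this output and this input the two options of one more artist. She chooses the input exactly when the output is low, so there is no equilibrium.

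In case (ii), shortness lets us choose $x$ and $0<\delta_2<\delta<\delta_1<x/4$ with

$$X_1\Subset[x-\delta_2,x],\qquad[x-\delta_1,x]\Subset Y_q.$$

On new users, take three plain rows $\ell_1,\ell_2,\ell_3$, each with audience $x$. Let $\ell_2$ share a mass $2\delta_1$ with $\ell_1$ and a mass $2\delta_2$ with $\ell_3$, and let $\ell_1$ and $\ell_3$ be disjoint. Add three artists:

- the first chooses between the output of $A_q$ and $\ell_1$;
- the second chooses between $\ell_2$ and an isolated audience of mass $x-\delta$;
- the third chooses between $\ell_3$ and the input of $A_1$.

Consider an equilibrium. If the output is high, the first artist avoids $\ell_1$. By (F4), the second then chooses $\ell_2$, and so the third chooses the input. If the output is low, the third does not choose the input. For if she did, the first would choose $\ell_1$, the second would avoid $\ell_2$, and $\ell_3$ would pay $x>\max X_1$. Both conclusions contradict (ii).

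Thus stability excludes rings.

**Step 5. Three consequences of stability.**

*(a) In every encounter, $\Delta_i\Delta_k\ge0$.* Otherwise, give $i$ and $k$ alternative isolated audiences, with masses interior to $J_i$ and $J_k$ respectively. One of them wants to be in the market exactly when her rival is in. The other wants to be in exactly when her rival is out. There is no equilibrium.

*(b) If $J_i$ is short and $\max J_i<\min J_k$, then $|\Delta_i|\le|\Delta_k|$.* Otherwise, choose $|\Delta_k|<\delta<|\Delta_i|$, and $x,y$ with $[x-\delta,x]\Subset J_i$ and $J_k\Subset[y-\delta,y]$. Then $2\delta<x<y$. The market in (F4) is a relay from $[x-\delta,x]$ to $[y-\delta,y]$. Followed by the encounter, read from $J_k$ to $J_i$, it forms a ring.

The *star* $(x,y,K,\delta)$ consists of plain rows: a center with audience $x$, and $K$ pairwise disjoint leaves with audience $y$. Each leaf shares a mass $2\delta$ with the center. The star is *thin* if $2K\delta<\min\{|x-y|,x/4,y/4\}$.

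*(c) If $x<y$, a thin star is a relay from $[x-K\delta,x]$ to $[y-\delta,y]$, with the center as input and the leaves as outputs. If $y<x$, it is a relay from $[y-\delta,y]$ to $[x-K\delta,x]$, with the roles reversed.*

Without the center, each leaf earns $y$. With the center and $h$ leaves present, each leaf earns the same amount $y-s_h$, where $0\le s_h\le2\delta$. The center then earns $x-h(2\delta-s_h)$. In the encounter of the center with the $h$th leaf, the leaf loses $s_h$ and the center loses

$$2\delta-hs_h+(h-1)s_{h-1},$$

where $s_0=0$. By (F1) and thinness, the two intervals of this encounter are short and disjoint.

If $x<y$, then (b) gives $(h+1)s_h\ge2\delta+(h-1)s_{h-1}$, so $s_h\ge\delta$ by induction. If $y<x$, then either $s_h=0$, or (a) and (b) give the reverse inequality. So $s_h\le\delta$ by induction. These bounds prove (c).

**Step 6. Small losses.** Let $\Gamma$ be the set of pairs $(\rho,\gamma)\in(0,\infty)\times[0,\infty]$ for which some sequence of encounters, in arbitrary markets, satisfies

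$$a_i\to x>0,\qquad a_k\to\rho x,\qquad(0,0)\ne(\Delta_i,\Delta_k)\to(0,0),\qquad|\Delta_k|/|\Delta_i|\to\gamma.$$

By homogeneity, $x$ can be chosen freely. Exchanging $i$ and $k$ shows that $\Gamma$ also contains the inverse pair $(1/\rho,1/\gamma)$. We claim that, for finitely many pairs $(\rho_s,\gamma_s)\in\Gamma$ with all $\gamma_s>0$,

$$\prod_s\rho_s<1\quad\Longrightarrow\quad\prod_s\gamma_s\le1.\tag{6}$$

First take one pair $(\rho,\gamma)\in\Gamma$, and numbers $0<\beta<\gamma$, $x>0$ and $y>\rho x$. For every small enough $\lambda>0$, we construct a chain of three relays, with one input and one output, such that

$$X_1\subseteq[x-\lambda,x+\lambda],\qquad[y-\beta\lambda,y+\beta\lambda]\Subset Y_3.\tag{7}$$

Choose $x'>x$ with $\rho x'<y$, and choose $\beta'\in(\beta,\gamma)$. Scale the sequence so that $a_i\to x'$. Far along it, we can choose $\delta$ with $|\Delta_i|<\delta<|\Delta_k|/\beta'$. Put $K=\lfloor2\lambda/\delta\rfloor$. The three relays are:

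1. the star $(x+\lambda,y_1,K,\delta)$, with $y_1$ chosen so that $J_i\Subset[y_1-\delta,y_1]$;
2. $K$ copies of the encounter, read from $J_i$ to $J_k$;
3. the star $(y+\beta'\lambda,y_2,K,\beta'\delta)$, with $y_2$ chosen so that $[y_2-\beta'\delta,y_2]\Subset J_k$.

Along the sequence, $y_1\to x'$, $y_2\to\rho x'$ and $K\delta\to2\lambda$. So for small $\lambda$, both stars are eventually thin and oriented as required. Moreover, $X_1=[x+\lambda-K\delta,x+\lambda]$, and $Y_3$ tends to $[y-\beta'\lambda,y+\beta'\lambda]$. This gives (7).

Now suppose (6) fails for $q$ pairs. Choose $0<\beta_s<\gamma_s$ with product $1$. Choose levels $x_s>0$ with $x_{s+1}>\rho_sx_s$ and $x_{q+1}=x_1$. Set $\lambda_{s+1}=\beta_s\lambda_s$, with $\lambda_1$ small. The $q$ chains given by (7) join into a ring. This proves (6).

It follows that one of two cases holds.

- **(A)** There is a finite $p\le1$ such that $\gamma=\rho^{1-p}$ throughout $\Gamma$.
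- **(B)** Every pair in $\Gamma$ with $\rho<1$ has $\gamma=0$.

Indeed, if (B) fails, take a pair with $\rho_0<1$ and $\gamma_0>0$. By (6), $\gamma_0=\rho_0^\kappa$ for some $\kappa\ge0$. Let $(\rho,\gamma)\in\Gamma$ with $\gamma>0$. For each $q\ge1$, choose an integer $z$ with $\rho_0\le\rho^q\rho_0^z<1$. Applying (6), with inverse pairs if $z<0$, gives

$$\gamma^q\le\rho_0^{-\kappa z}\le(\rho^q/\rho_0)^\kappa.$$

Letting $q\to\infty$ shows that $\gamma\le\rho^\kappa$ throughout $\Gamma$. Applied to inverse pairs, this yields equality. So (A) holds with $p=1-\kappa$.

**Step 7. In case (A), $R=Sh^p$.** Define the *imbalance* of an encounter as

$$\omega=[g(a_i)-g(b_i)]-[g(a_k)-g(b_k)].$$

Consider encounters whose four rewards lie in a fixed compact subset of $(0,\infty)$ and whose losses are at most $\eta$ in absolute value. Uniformly over them,

$$\omega=o(\eta)\qquad\text{as }\eta\to0.\tag{8}$$

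Otherwise, along some sequence, $(a_i,a_k,\Delta_i/\eta,\Delta_k/\eta)\to(x,y,u,v)$ with $x^{p-1}u\ne y^{p-1}v$. Then $(u,v)\neq(0,0)$, Step 5(a) gives $uv\ge0$, and (A) gives $|v|/|u|=(y/x)^{1-p}$. This is a contradiction.

Fix a market $S$ in which every artist $u$ has a mass $e_u>0$ of exclusive fans, and fix distinct $i,k\in S$. We prove that their imbalance is zero. The idea is to add many artists, each overlapping very little with the market. This barely changes the imbalance, but can drive $i$ and $k$ down to their exclusive fans, where the imbalance vanishes.

Let $B$ be the mass of users who stream at least two artists. If $B=0$, the claim follows from (F2). Otherwise, divide these users into $B/\eta$ *blocks* of mass $\eta\le1$. A *probe* of a block is a new plain row, whose fans are that block and a mass $1$ of new exclusive fans. Create $H$ probes for each block, and let $Q$ denote any set of them. Below, $H$ is fixed while $\eta\to0$, and all error terms are uniform in $Q$.

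By (F1), in any submarket, an artist $u\in S$ earns between $e_u$ and $c(S)$, and a probe earns between $1$ and $2$. So (F3) and (8) give, for $u\in T\subseteq S$ and $l\in Q$,

$$g\big(r_u(T\cup(Q-l))\big)-g\big(r_u(T\cup Q)\big)=g\big(r_l((T-u)\cup Q)\big)-g\big(r_l(T\cup Q)\big)+o(\eta).\tag{9}$$

*Probes preserve the imbalance.* Let $\omega(Q)$ be the imbalance of $i$ and $k$ in $S\cup Q$. Fix $l\in Q$ and put $G(T)=g(r_l(T\cup Q))$. By (9), deleting $l$ changes each of the two brackets in $\omega(Q)$ by

$$G(S-i-k)-G(S-i)-G(S-k)+G(S)+o(\eta).$$

Hence $\omega(Q-l)=\omega(Q)+o(\eta)$. There are $HB/\eta$ probes, so

$$\omega(Q)=\omega(\emptyset)+o(1)\qquad\text{for all }Q.\tag{10}$$

*Some set of probes makes the imbalance small.* Let $\mathcal T=\{S,S-i,S-k\}$ and

$$Z(Q)=\sum_{T\in\mathcal T}\sum_{u\in T}\big(r_u(T\cup Q)-e_u\big).$$

All terms are nonnegative, so concavity gives $|\omega(Q)|\le(g'(e_i)+g'(e_k))Z(Q)$. Suppose $\omega(\emptyset)\ne0$. By (10), there is an $\varepsilon>0$, independent of $H$, such that $Z(Q)>2\varepsilon$ for all $Q$ once $\eta$ is small enough.

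For $l\in Q$, put

$$\theta_l(Q)=\sum_{T\in\mathcal T}\big[r_l(Q)-r_l(T\cup Q)\big].$$

If a block has $h$ probes in $Q$, they are paid equally. They jointly get at most $h+\eta$, with equality in the market $Q$. Hence each bracket is nonnegative.

Let $B_0(Q)$ be the mass of the blocks without probes in $Q$. Every user in a block streams some member of each $T\in\mathcal T$. Adding up the rewards therefore gives

$$Z(Q)=3B_0(Q)+\sum_{l\in Q}\theta_l(Q).$$

Start with all probes present. As long as $B_0(Q)\le\varepsilon/3$, the last sum exceeds $\varepsilon$. So some block, currently with $h$ probes, has a probe $l$ with $\theta_l(Q)\ge\varepsilon\eta/(Bh)$. Delete that probe and repeat. When the process stops, more than $\varepsilon/(3\eta)$ blocks have lost all their $H$ probes. Thus the sum $\Theta$ of the values $\theta_l(Q)$ at the moments of deletion satisfies

$$\Theta\ge\frac{\varepsilon^2}{3B}\sum_{h=1}^H\frac1h.\tag{11}$$

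To bound $\Theta$ from above, order $S$, write $T_{\le u}$ for the members of $T$ up to and including $u$, and set

$$D(Q)=\sum_{T\in\mathcal T}\sum_{u\in T}g\big(r_u(T_{\le u}\cup Q)\big).$$

Then $|D(Q)|\le D^*$ for a constant $D^*$ independent of $H$ and $\eta$. Summing (9) telescopically,

$$D(Q-l)-D(Q)=\sum_{T\in\mathcal T}\big[g(r_l(Q))-g(r_l(T\cup Q))\big]+o(\eta)\ \ge\ g'(2)\,\theta_l(Q)+o(\eta).$$

Summing over the deletions yields $g'(2)\Theta\le2D^*+o(1)$. For $H$ large, and then $\eta$ small, this contradicts (11). So $\omega(\emptyset)=0$.

Thus $R$ satisfies (2) whenever every artist has an exclusive fan. This property of a problem passes to its subproblems. Suppose $R$ and $Sh^p$ differed on such a problem, and take a smallest subproblem on which they differ. One artist gets more under $R$ and another gets less, so (2) cannot hold for both rules. Hence they agree on these problems.

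Finally, take any problem, replicate it $q$ times, and add one exclusive fan for each artist. The addition changes each reward by at most $n$ under either rule. Dividing by $q$ and letting $q\to\infty$ gives $R=Sh^p$.

**Step 8. In case (B), $R=Sh^{-\infty}$.** We first show that every encounter satisfies

$$\min J_i<\min J_k\quad\Longrightarrow\quad\Delta_i=0.\tag{12}$$

Suppose not. Choose $x$ interior to $J_i$, and further numbers such that

$$x<x'<y<z<\min J_k\le\max J_k<z'.$$

For a large integer $K$, put $\eta=(z'-z)/K$. Consider two markets. The first has two plain rows with audiences $x'$ and $y$ and a mass $\eta$ of common fans. The second is the star $(z',y-\eta/4,K,\eta/2)$, whose center always earns at least $z$ by (F1).

Look at the encounter in the first market, and at the encounters of the center with a leaf, with any number of leaves present. By (F3), all losses are at most $\eta$ in absolute value. The rewards stay in a compact subset of $(0,\infty)$, and the poorer artist stays below the richer one by a fixed margin. So the poorer artist's loss is $o(\eta)$, uniformly as $K\to\infty$. Otherwise a subsequence would give a pair in $\Gamma$ with $\rho<1$ and $\gamma>0$.

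Let $\sigma>0$ be a common bound on these losses, with $\sigma=o(\eta)$. Then $K\sigma\to0$. For large $K$, the following relays form a ring:

1. the thin star $(x,x'+\sigma,K,3\sigma)$, from $[x-3K\sigma,x]$ to $[x'-2\sigma,x'+\sigma]$;
2. $K$ copies of the first market, from $[x'-\sigma,x']$ to $[y-\eta/2,y]$, by (F4);
3. the second market with its leaves as inputs, from $[y-\eta/4-\sigma,y-\eta/4]$ to $[z+K\sigma,z']$;
4. the given encounter, from $J_k$ to $J_i$.

For the third relay, note that the center earns at most $z'-K(\eta-\sigma)=z+K\sigma$ when all leaves are present. This ring contradicts Step 4, and (12) follows.

Now take a smallest subproblem on which $R$ and $Sh^{-\infty}$ differ, and mark the rewards of the latter with primes. Choose $i,k$ with $b_i>b_i'$ and $b_k<b_k'$. The values $a_i,a_k$ are the same for both rules.

By (5), $b_k<b_k'\le a_k$. So $\Delta_k>0$, and Step 5(a) gives $b_i\le a_i$. Then (12), with the roles exchanged, gives $b_k\ge b_i$. Also $b_i'<a_i$, so (5) gives $b_i'\ge b_k'$. Therefore

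$$b_k\ge b_i>b_i'\ge b_k'>b_k,$$

a contradiction. ∎

**Corollary 1.** *Under the five axioms of Theorem 1, rewards depend only on which entries of the streaming matrix are positive.*

**Remark 1.** The axioms of Theorem 1 are independent.

By Proposition 1, the egalitarian, pro-rata and user-centric rules fail only null artist independence, population monotonicity and stability, respectively.

The rule that gives each fee to the lowest-numbered artist streamed by that user fails only anonymity. An equilibrium is obtained by letting the artists choose in order.

The rule defined by (1) with $g(x)=x+\log x$ fails only replication invariance. Step 1 proves the other axioms unchanged. Take two artists with nested audiences $q$ and $2q$, and let $s_q$ be the reward of the smaller one. Then $g(q)-g(s_q)=g(2q)-g(2q-s_q)$, which implies $0<2s_q-q\le\log2$. So $s_q/q$ is not constant.

**Remark 2.** The games in the proof give each artist at most two options, so stability is needed only for such games. In the other direction, every sequence of profitable deviations terminates under an isoelastic rule. For finite $p$, each deviation raises $\Phi(N)$. For $p=-\infty$, a cycle of profitable deviations would persist at some finite $p$. Given the other four axioms, guaranteed existence of equilibria and guaranteed convergence to them are therefore equivalent.

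### 3.2 Decomposable indices

We now drop population monotonicity and turn to the *decomposable* indices of Bergantiños and Moreno-Ternero (2026a), which are the additive indices that vanish on null artists.

**Theorem 2.** *An index satisfies additivity, anonymity and null artist independence, and has a stable rule, if and only if it is separable or a positive multiple of the Shapley index.*

**Proof.** These indices satisfy the first three axioms, and the proof of Proposition 1 shows that their rules are stable.

Conversely, the three axioms give $I_i=\sum_jd_i(t_{\cdot j})$. Here $d_i(x)$ vanishes if $x_i=0$, and depends only on $x_i$ and the multiset of the other positive entries of $x$. Put $w=\sum_id_i$, which is positive on nonzero columns. Let $\chi$ be the indicator of the nonzero columns. The rule is continuous and homogeneous in the masses of users, so we may use real masses as in Step 3.

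Fix $N$ with $n\ge3$. Give artists 1 and 2 two options each, labeled $0$ and $1$, and give the others one option. A *type* of user specifies his streams for every option. A type and a function $F$ of columns determine four values, one for each profile. Write $\square F=F_{11}-F_{10}-F_{01}+F_{00}$.

Let $V\subseteq\mathbb R^4$ be the span of the vectors $(\square d_1,\square d_2,\square\chi,\square w)$ over all types. Exchanging the labels of artist 1's options reverses the sign of such a vector. So every element of $V$ is realized by a population of types with nonnegative masses.

A *background* is a market on $N$, unaffected by the choices, in which all artists have exclusive fans. Let it have mass $m$, index $I$ and total index $W$. We claim that every $(a,b,\xi,\zeta)\in V$ satisfies

$$\Big(\frac a{I_1}+\tau\Big)\Big(\frac b{I_2}+\tau\Big)\ge0,\qquad\text{where }\tau=\frac\xi m-\frac\zeta W.\tag{13}$$

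Add to the background $\varepsilon$ times a population realizing the vector. Up to $O(\varepsilon^2)$, this changes $\log R_i^I$ by $\varepsilon u_i$, where $u_i$ is the sum of $d_i/I_i+\chi/m-w/W$ over the population. The two factors in (13) are $\square u_1$ and $\square u_2$.

We may also include users who stream only artist 1, and only under one of her options. They raise $u_1$ at that option, because $I_1\le W$. They do not affect the gains in $u_2$ from artist 2's deviations. Choosing their masses suitably, we make artist 1's gain from switching to option $1$ equal to $-\square u_1/2$ against option $0$ and $\square u_1/2$ against option $1$. We do the same for artist 2. If (13) failed, then for small $\varepsilon$ one artist would want the labels to match and the other would want them to differ. This contradicts stability and proves (13).

Let the mass of artist 3's exclusive fans in the background tend to infinity. Then (13) gives $ab\ge0$ on $V$. By anonymity, $V$ contains $(a-b,b-a,0,0)$ whenever it contains $(a,b,\xi,\zeta)$. So $a=b$ on $V$. For a type who streams neither artist under her option $0$, this reads

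$$d_1(x)-d_1(x^{-2})=d_2(x)-d_2(x^{-1}),\tag{14}$$

where $x^{-k}$ is $x$ with entry $k$ set to zero.

If $w$ is constant on nonzero columns, (14) and induction on the number of positive entries show that $d$ divides $w$ equally among the streamed artists. Then $I$ is a multiple of $Sh$. If $a=0$ on $V$ for every $N$, then $d_i$ depends only on $x_i$, and $I$ is separable.

Otherwise, take $N$ large enough that $w$ is not constant and $V$ contains a vector $v^*$ with $a=b=1$. Suppose $v=(0,0,\xi,\zeta)\in V$. Apply (13) to $v^*+\lambda v$ for all real $\lambda$. It follows that $\xi/m=\zeta/W$ for every background with $I_1\ne I_2$. As $w$ is not constant, $W/m$ takes several values on these backgrounds. Hence $v=0$, and $V$ is a line.

Consider the type who streams each of artists 1 and 2 once under her option $1$, and nothing else. It has $\xi=-1$, so its vector spans $V$ and has first coordinate $\beta\ne0$. Omitting further zero entries, write $\alpha=d_1(1,0,0)$. Then $d_1(1,1,0)=\alpha+\beta$.

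Give this type one additional stream of artist 3. Now $\xi=0$, so its vector is zero. The first coordinate gives $d_1(1,1,1)=\alpha+\beta$. The last coordinate is then

$$3(\alpha+\beta)-4(\alpha+\beta)+\alpha=-\beta\ne0,$$

a contradiction. ∎

## 4. Characterizations of specific rules

### 4.1 The Shapley rule

Bergantiños and Moreno-Ternero (2026b, Theorem 2) characterize the Shapley index with artist monotonicity. They assume additivity, and also that an artist cannot gain from extra streams by her existing fans. In the next result, both properties are consequences.

**Theorem 3.** *A rule satisfies anonymity, null artist independence, replication invariance, population monotonicity, artist monotonicity and stability if and only if it is the Shapley rule.*

**Proof.** By Proposition 1 and Theorem 1, it suffices to show that $Sh^p$ violates artist monotonicity when $p<1$. If the row of artist 2 in Example 1 is lowered to $(3,0)$, artist 1 gets $1/2$. We show that her reward $s$ in Example 1 itself is larger.

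For $p=-\infty$, we have $s=2/3$. For finite $p$, the rewards are $(s,2-2s,s)$, and (2) gives

$$g(1)-g(s)=g\big(r_2(\{2,3\})\big)-g(2-2s).$$

By (F4) and Corollary 1, $r_2(\{2,3\})\le3/2$. If $s\le1/2$, we get $g(1)-g(1/2)\le g(3/2)-g(1)$. This contradicts the strict concavity of $g$. ∎

### 4.2 The pro-rata index

Additivity and pairwise homogeneity characterize the *weighted* indices of Bergantiños and Moreno-Ternero (2025a). These include pro-rata, user-centric and many compromises between them. Among those that are anonymous and independent of null artists, stability leaves only pro-rata.

**Theorem 4.** *An index satisfies additivity, anonymity, null artist independence and pairwise homogeneity, and has a stable rule, if and only if it is a positive multiple of the pro-rata index.*

**Proof.** The pro-rata index has these properties. Conversely, apply Theorem 2. For a single user with column $(x,1)$, pairwise homogeneity gives $I_1=xI_2$. This excludes the Shapley index, and forces $f(x)=xf(1)$ for a separable index. ∎

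## 5. Conclusions

Among anonymous, null-artist independent and replication invariant rules, population monotonicity and stability leave the platform a single parameter. It measures aversion to inequality among artists, and no value of it rewards repeated listening. Within this class, a platform that wants to reward repeated listening must accept either profitable fake accounts in some problems, as under pro-rata, or some content games without a pure equilibrium, as under user-centric.

Two questions remain open. We have assumed that fees are fully distributed. If the platform keeps a commission, fraud-proofness is weaker than population monotonicity, and more rules may qualify. Also, our games let the artists' choices determine who subscribes. We do not know which rules are stable when attention is restricted to games with a fixed set of subscribers.
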